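# Sharp Minimax Quantiles for Gaussian Bandits and Estimation with Optimal Local Privatization

Claude

*Autonomous unpublished manuscript*

**Abstract.** When Gaussian noise is added to every observation under a total mutual-information (MI) budget $\varepsilon$, the effective sample size never exceeds $2\varepsilon$. We ask whether a better choice of local channels lets additional samples substitute for privacy budget. For minimax quantiles it does, and we determine the rate of exchange. We first prove two converses for arbitrary, adaptively chosen local channels. One rests on a data-processing inequality for reverse relative entropy, the other on integration by parts against an exponential prior. We then match both by mechanisms built from rare threshold alarms. For the $K$-armed Gaussian bandit with long horizon $T$, the minimax $(1-\delta)$-quantile of the per-round regret, truncated at one, is the larger of $\sqrt{(1-\delta)/(2\varepsilon)}\,\log K$ and $\phi^{-1}(K\log(1/\delta)\log T/\varepsilon)/\sqrt{2\log T}$, where $\phi(x)=e^x-1-x$. This holds up to universal constants, and with leading constant one for fixed $\delta$ as $K\to\infty$. Gaussian privatization cannot improve on order $\sqrt{K\log(1/\delta)/\varepsilon}$. For mean estimation, additional samples remove the factor $\log(1/\delta)$, but only if the channels are interactive.

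## I. Introduction

Minimax quantiles measure the smallest loss that can be guaranteed with probability $1-\delta$ over a model class [2]. Bongole, Zamani, Oechtering and Skoglund [1] developed lower bounds for them in interactive statistical decision making (ISDM) [3]. They applied these bounds to problems in which the released transcript may carry at most $\varepsilon$ nats about the raw observations.

In their examples, each of $T$ observations is perturbed by Gaussian noise. The budget forces a noise variance of at least $\sigma_{\min}^2=(e^{2\varepsilon/T}-1)^{-1}$, so the effective sample size is at most
$$
\frac{T}{1+\sigma_{\min}^2}=T\bigl(1-e^{-2\varepsilon/T}\bigr)\le 2\varepsilon .
$$
Once $T$ is much larger than $\varepsilon$, further observations are useless. This leads to our question: *if each observation may pass through any channel, can more observations compensate for a small privacy budget?*

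For mean squared error they cannot [4]. For quantiles and for bandits, we show that they can. In a $K$-armed bandit, Gaussian privatization needs a budget of order $K\log(1/\delta)/\Delta^2$ to reach per-round regret $\Delta$. With the best local channels, the budget needed is of order
$$
\frac{\log^2K}{\Delta^2}+\frac{K\log(1/\delta)}{\Delta^2}\,e^{-\Theta(\Delta\sqrt{\log T})}.
$$
A long horizon therefore discounts the Gaussian cost, down to a floor that is polylogarithmic in $K$ and free of $\delta$.

The discount comes from the tails. Suppose a data holder reports only whether the reward exceeds a high threshold $a$. Each such alarm leaks about $a^2/2$ nats, and silence is almost free. Raising the mean by $\Delta$ multiplies the alarm rate by about $e^{a\Delta}$. A horizon $T$ makes thresholds up to $\sqrt{2\log T}$ usable.

### A. Contributions

- Section II reviews the closest results, and Section III defines the class of local MI-private procedures.
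- Section IV proves two converses for this class. The first limits what a given horizon can buy. The second holds at every horizon.
- Section V constructs threshold mechanisms, including a sequence of audits whose cost does not grow with the confidence when the horizon is long.
- Section VI determines the minimax quantiles for mean estimation and for $K$-armed bandits, with the exact leading constant for many arms.
- Section VII states what remains open.

## II. Related Work

### A. Minimax quantiles

Ma, Verchand and Samworth [2] treat non-interactive estimation. The private lower bounds of [1, Thms. 9 and 10] cover mean estimation and two arms under additive Gaussian noise. That work lists other mechanism classes as a future direction. Our first converse uses the reverse-KL Fano argument of [1, Thm. 8], with a new bound on the divergence.

### B. Inference under information constraints

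Barnes and Özgür [4] bound Fisher information by mutual information. They deduce that Gaussian noise is asymptotically optimal for mean squared error, even among interactive protocols. Lemma 1(b) below is their bound, adapted to bandits. Related general converses appear in [7], and Ngo et al. [8] show that Gaussian noise is the best additive noise for local MI privacy under power constraints.

Braverman et al. [5] bound the Hellinger distance between transcripts by the information cost under one hypothesis. Their inequality assumes a bounded likelihood ratio and reaches Gaussian data by truncation. Our mechanisms operate in the tail that truncation removes. Kazemi and Jog [6] study the information complexity of binary testing with an unlimited number of samples. For rewards sent over a power-constrained Gaussian channel, Mayekar, Scarlett and Tan [9] obtain regret growing as $\sqrt K$.

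### C. Sources of the techniques

Hadar and Shayevitz [10] communicate the index of an extreme Gaussian sample to estimate a correlation. Our search step approximates the exponential mechanism [11] by local messages. We also use median elimination [12], Wald's sequential test [13], the propose-and-confirm pattern of feedback coding [14], and integration by parts as in the van Trees inequality [15]. Discarding most arms before a careful final selection also underlies the sharp non-private sample complexity of Hassidim, Kupfer and Singer [16].

### D. Positioning of the present paper

To our knowledge, the dependence of these minimax quantiles on the number of samples at a fixed MI budget has not been determined before. The new elements are the inequality of Theorem 1, the $\log^2K$ floor, and the matching procedures.

## III. The Local Privatization Framework and Quantile Criteria

There are $K$ arms with means $\mu\in[0,1]^K$, and $\mu^\star=\max_i\mu_i$. The reward in round $t$ is $R_t=\mu_{A_t}+Z_t$, where the $Z_t$ are i.i.d. $\mathcal N(0,1)$.

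### A. Notation

Logarithms are natural. We write $\mathrm{kl}(p\|q)$ for binary relative entropy, $\mathsf H$ for entropy, and $\bar\Phi$ for the standard normal tail. The symbols $c$, $C$ and $\asymp$ refer to universal positive constants. Set
$$
\ell=\log T,\qquad B=K\log(1/\delta),\qquad \phi(x)=e^x-1-x,
$$
and let $\phi^{-1}$ be the inverse of $\phi$ on $[0,\infty)$. We use the standard facts
$$
\bar\Phi(x+g)\le e^{-xg}\,\bar\Phi(x)\quad(g\ge0),\qquad \log\frac1{\bar\Phi(a)}\sim\frac{a^2}{2}\quad(a\to\infty).
\tag{1}
$$

### B. Local procedures and minimax quantiles

**Definition 1 (Local procedure).** The history starts with a public seed $H_0=U$, independent of the noises. In round $t$, the procedure draws
$$
A_t\sim\pi_t(\cdot\mid H_{t-1}),\qquad \widetilde Y_t\sim Q_t(\cdot\mid R_t,A_t,H_{t-1}),
$$
and sets $H_t=(H_{t-1},A_t,\widetilde Y_t)$. The kernels $Q_t$ are arbitrary, with standard Borel output spaces.

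As in [1], the sensitive object is $S=R_{1:T}$, the released output is $Y=H_T$, and the loss is the pseudo-regret $L=\sum_t(\mu^\star-\mu_{A_t})$. We write $P_\mu$ for the law of $Y$.

**Definition 2 (Local MI-private minimax quantile).** Let $\mathcal D_\varepsilon^{\rm LMI}$ be the class of local procedures with $\sup_\mu I_\mu(S;Y)\le\varepsilon$. Define
$$
\mathfrak M(\delta;\varepsilon)=\inf_{\mathcal D_\varepsilon^{\rm LMI}}\ \sup_\mu\ \inf\{r:P_\mu(L>r)\le\delta\}.
$$

The coordinatewise Gaussian class of [1] is the subclass with $\widetilde Y_t=R_t+\mathcal N(0,\sigma^2)$.

Mean estimation is the case $K=1$, with $T$ samples, an unrestricted mean $\theta\in\mathbb R$, and loss $(\hat\theta(Y)-\theta)^2$. We denote its minimax quantile by $\mathfrak M^{\rm est}(\delta;\varepsilon)$.

### C. Leakage and score

The *cost* of a procedure is $F_\mu=\sum_t I_\mu(R_t;\widetilde Y_t\mid H_{t-1},A_t)$.

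**Lemma 1.** Every local procedure satisfies the following.

(a) $F_\mu\le I_\mu(S;Y)\le F_\mu+\mathsf H_\mu(A_{1:T})$.

(b) There is a random vector $\Xi=\Xi(\mu,Y)$ such that $\nabla_\mu\mathbb E_\mu f(Y)=\mathbb E_\mu[f(Y)\,\Xi]$ for all bounded $f$, and $\mathbb E_\mu\|\Xi\|_2^2\le2F_\mu$.

*Proof sketch.* Part (a) is the chain rule. In part (b), the score is a martingale whose increments are posterior means of the noises. All full proofs are in the appendix.

## IV. Minimax Quantile Lower Bounds for Arbitrary Local Channels

### A. A data-processing inequality for reverse relative entropy

**Theorem 1.** Let $0<h\le1\le a$ and $\bar a=a+12\sqrt a$. For any channel, let $P_0$ and $P_h$ be its output laws on inputs $\mathcal N(0,1)$ and $\mathcal N(h,1)$. Let $I$ be the input–output mutual information under $\mathcal N(0,1)$. Then
$$
\mathrm{KL}(P_0\|P_h)\le(1+e^{-a})^2\,\frac{2\phi(h\bar a)}{\bar a^2}\,I+\bar\Phi(a-1).
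$$

*Proof sketch.* Couple the posterior of the input to the prior by Talagrand's inequality. A displacement $\xi$ costs $\xi^2/2$ and contributes about $\phi(h\xi)$ to the divergence. The ratio of these increases with $\xi$. Posterior mass beyond $a$ is charged to the remainder.

**Remark 1.** The remainder is necessary. For the channel $\mathbf 1\{R>a\}$ and fixed $h$, the ratio $\mathrm{KL}(P_0\|P_h)/I$ tends to infinity with $a$. Moreover, $\lceil a/\bar\Phi(a-h)\rceil$ uses of this channel separate the two means with vanishing error, at vanishing total cost under $\mathcal N(0,1)$. Hence a Gaussian lower bound on the information cost under one hypothesis must depend on the number of samples.

### B. A converse that depends on the horizon

Take $a=1+\sqrt{2\ell}$, so that $\bar a\sim\sqrt{2\ell}$ as $T\to\infty$, and define
$$
\mathcal K(h)=(1+e^{-a})^2\,\frac{2\phi(h\bar a)}{\bar a^2}\,\varepsilon+\frac1{\sqrt{4\pi\ell}} .
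$$

**Theorem 2.** Let $T\ge2$ and $0<h\le1$.

(a) If $k$ is an integer with $1\le k\le(1-\delta)K$ and $\mathcal K(h)<K\,\mathrm{kl}(k/K\,\|\,1-\delta)$, then $\mathfrak M(\delta;\varepsilon)\ge\frac{k}{k+1}hT$.

(b) If $\delta<1/2$ and $\mathcal K(h)<\mathrm{kl}(1/2\,\|\,\delta)$, then $\mathfrak M^{\rm est}(\delta;\varepsilon)\ge h^2$.

*Proof sketch.* Apply Theorem 1 in every round under the all-zero model, and use that model as the reference law in Fano's method.

### C. A converse that holds at every horizon

**Theorem 3.**

(a) For $\delta\le1/4$, we have $\mathfrak M^{\rm est}(\delta;\varepsilon)\ge1/(9\varepsilon)$. If also $K\ge2$, then $\mathfrak M(\delta;\varepsilon)\ge\frac T2\min\{1,1/(3\sqrt\varepsilon)\}$.

(b) For $K\ge2$ and $\delta,\eta\in(0,1)$, we have $\mathfrak M(\delta;\varepsilon)\ge(1-\eta)T\min\{1,h_\eta\}$, where
$$
h_\eta=\frac1{1+\eta}\sqrt{\frac{1-\delta}{2\varepsilon}}\left(\log(\eta K)-\frac4{\eta^2(1-\delta)}\right).
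$$

*Proof sketch.* For (b), draw the means independently from an exponential law capped at $h$, with rate about $(\log K)/h$. A successful policy favors arms in the tail of this law. Integration by parts then forces the score to be as large as the rate, and Lemma 1(b) converts this into cost.

### D. Discussion

For an additive Gaussian channel,
$$
\mathrm{KL}(P_0\|P_h)=\frac{h^2}{2(1+\sigma^2)}\le\frac{h^2}{2}\log\Bigl(1+\frac1{\sigma^2}\Bigr)=h^2I.
$$
For such channels, the proof of Theorem 2 therefore applies with $h^2\varepsilon$ in place of $\mathcal K(h)$. For $K\ge2$ and $\delta\le1/4$, it gives
$$
\mathfrak M^{\rm GMI}(\delta;\varepsilon)\ge cT\min\{1,\sqrt{B/\varepsilon}\}
\tag{2}
$$
for the Gaussian class, even if the variances are chosen adaptively. This is the benchmark for the next two sections.

## V. Threshold Privatization

### A. Queries

A *query* names an arm and a channel and returns the channel output for one fresh reward. A procedure that makes at most $n$ queries and returns an arm $\hat\imath$ becomes a bandit policy as follows.

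The policy makes exactly $n$ sweeps through arms $1,\dots,K$. In each sweep, the queried arm uses the named channel and all other rounds release a constant. Afterwards the policy plays $\hat\imath$ and releases constants. The actions are a function of $\hat\imath$, so Lemma 1(a) gives
$$
I_\mu(S;Y)\le F_\mu+\log K,\qquad L\le nK+(\mu^\star-\mu_{\hat\imath})T.
\tag{3}
$$

### B. Three subroutines

**Lemma 2.**

(a) *Select.* Given a set $\mathcal A$ of arms and $\gamma,\zeta\in(0,1]$, one can return $\hat\imath\in\mathcal A$ and $v\in\mathbb R$ such that
$$\max_{i\in\mathcal A}\mu_i\le v\le\mu_{\hat\imath}+\gamma$$
with probability at least $1-\zeta$. The number of queries and the cost are at most $C|\mathcal A|\gamma^{-2}\log(2/\zeta)$.

(b) *Search.* Query uniformly random arms with the channel $\mathbf 1\{R>1+a\}$, where $a>0$, until $m$ ones ("alarms") have occurred. The alarming arms are i.i.d. For any $\gamma>0$, each has gap at most $\gamma$ with probability at least $1/(1+Ke^{-a\gamma})$. The expected number of queries is at most $m/\bar\Phi(1+a)$, and the cost is at most $m\log(e/\bar\Phi(1+a))$.

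(c) *Test.* Fix a level $s$ and parameters $g,a,\lambda>0$. Put
$$
q_1=\bar\Phi(a),\qquad q_0=q_1e^{-ag},\qquad \beta=\frac{\lambda+q_1}{\phi(ag)}.
$$
Query a source $\mathcal N(x,1)$ repeatedly, with an alarm whenever the sample exceeds $s+a$. *Clear* the source as soon as the numbers $u$ of queries and $N$ of alarms satisfy $(q_1-q_0)u-agN\ge\lambda$. The test may also be stopped earlier. Then:

1. If $x\ge s$, the source is cleared with probability at most $e^{-\lambda}$.
2. If $x\le s-g$, then $\mathbb EN\le\beta$.
3. For every $x$, we have $u\le(N+\beta)/q_0$, and the cost is at most $\mathbb EN\,\log(e/q_0)+\beta$.

### C. Audited selection

For a proposal $(\hat\imath,v)$, let $\mathrm{err}=\max\{\mu^\star-v,\ v-\mu_{\hat\imath}\}$. The gap of $\hat\imath$ is at most $2\,\mathrm{err}$. When $K=1$, we have $\mathrm{err}=|v-\theta|$.

**Theorem 4.** There is a universal $T_0$ with the following property. Let $T\ge T_0$, $K\ge1$, $\delta\le1/4$, $B\le T^{1/10}$ and $T^{-1/4}\le\gamma\le1$. Then some procedure makes at most $T^{3/4}/K$ queries, achieves $\mathrm{err}<3\gamma$ with probability at least $1-\delta$, and has cost
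$$
\sup_\mu F_\mu\le\frac C{\gamma^2}\Bigl(\log^2(2K)+B\,e^{-\gamma\sqrt\ell/2}\Bigr).
$$

*Proof sketch.* Search and Select give a proposal that is good with constant probability. A test at a high threshold confirms a good proposal almost for free, but rejecting a bad one costs order $\log T$. We therefore precede it by audits at geometrically increasing thresholds. Each audit makes it unlikely that a bad proposal reaches the next, more expensive one.

## VI. Applications

All three results use the same rate:
$$
\rho_1=\sqrt{\frac{1-\delta}{2\varepsilon}}\,\log(2K),\qquad
\rho_2=\frac{\phi^{-1}(B\ell/\varepsilon)}{\sqrt{2\ell}},\qquad
\rho=\min\{1,\max\{\rho_1,\rho_2\}\}.
$$
Note that $\phi^{-1}(u)\sim\sqrt{2u}$ as $u\to0$, and $\phi^{-1}(u)\sim\log u$ as $u\to\infty$.

### A. Gaussian mean estimation under local MI privacy

**Theorem 5.** Let $K=1$, $\delta\le1/4$, $\log(1/\delta)\le T^{1/10}$ and $\varepsilon\le\sqrt T$. Then
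$$
\min\{1,\mathfrak M^{\rm est}(\delta;\varepsilon)\}\asymp\rho^2 .
$$
If the channels may depend on the seed but not on earlier messages, then for every $T$ the minimax quantile is at least
$$
\min\Bigl\{1,\ \frac1{4\varepsilon}\log\frac1{4\delta(1-\delta)}\Bigr\}.
$$

*Proof sketch.* The first claim combines Theorems 2–4. The second uses the product structure of the Hellinger affinity.

**Remark 2.** For fixed $\delta$ and $\varepsilon$, we have $\rho_2\to0$ as $T\to\infty$. For $\varepsilon$ above a universal constant, interaction therefore reduces the quantile to order $1/\varepsilon$ at every confidence level.

### B. $K$-armed Gaussian bandits under local MI privacy

**Theorem 6 (Order of the minimax quantile).** Let $K\ge2$, $\delta\le1/4$, $K\log(1/\delta)\le T^{1/10}$ and $\varepsilon\le\sqrt T$. Then
$$
\mathfrak M(\delta;\varepsilon)\asymp T\rho .
$$

**Theorem 7 (Exact leading constant).** Fix $\delta\in(0,1)$. Let $K\to\infty$, and let $T$ and $\varepsilon$ vary with $K$ so that $\log(K+\varepsilon)=o(\log T)$. Then
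$$
\mathfrak M(\delta;\varepsilon)=(1+o(1))\,T\rho .
$$

*Proof sketch.* The lower bounds come from Theorems 2 and 3. The upper bound in Theorem 6 is Theorem 4. For Theorem 7, a small budget is spent on a single alarm, an intermediate budget on a shortlist, and a large budget on one sequential test per arm.

### C. Comparison of the bounds

In the setting of Theorem 7, the per-round quantile behaves as follows, before truncation at one.

| Budget | $\mathfrak M(\delta;\varepsilon)/T$ |
|---|---|
| $\varepsilon\le(1-\delta)\log T$ | $\sqrt{(1-\delta)/(2\varepsilon)}\,\log K$ |
| $(1-\delta)\log T\le\varepsilon\ll K\log T$ | $\log(K\log T/\varepsilon)/\sqrt{2\log T}$ |
| $\varepsilon\gg K\log T$ | $\sqrt{K\log(1/\delta)/\varepsilon}$ |

In the last row, the order of the Gaussian bound (2) applies to every local channel. There, the variance inflation found in [1] is a price of local privacy itself. In the middle row, the horizon is the scarce resource and the budget matters only logarithmically. In the first row, the factor $\sqrt K$ in (2) is replaced by $\log K$, and $\log(1/\delta)$ disappears. The function $\phi^{-1}$ describes the crossover at $\varepsilon\asymp K\log T$ exactly.

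The optimal mechanisms also show a weakness of MI privacy. They keep the average leakage small by identifying a few data holders as outliers and revealing almost nothing about the rest.

## VII. Conclusion and Future Work

Under a total MI budget, additional samples can substitute for privacy budget when performance is measured by quantiles. We determined the rate of substitution and the floor at which it stops. The gain requires $\log T$ to be at least of order $1/\Delta^2$, so it concerns moderate accuracy and very large populations.

Three questions remain. Our matching upper bounds assume $\varepsilon\le\sqrt T$ and $K\log(1/\delta)\le T^{1/10}$, although the converses do not. The exact constant is known only for fixed $\delta$ and many arms. Finally, the rate of substitution depends on the Gaussian tail, and we have not determined it for other reward families.

## Appendix: Proofs

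We use three published results.

- **Talagrand's inequality [17].** For any law $\nu$ on $\mathbb R$, there is a coupling of $X\sim\nu$ and $Z\sim\mathcal N(0,1)$ with $\mathbb E(X-Z)^2\le2\,\mathrm{KL}(\nu\|\mathcal N(0,1))$.
- **Median elimination [12].** Among $m$ Bernoulli arms, one can find an arm within $\gamma$ of the best, with probability at least $1-\zeta$, using at most $Cm\gamma^{-2}\log(2/\zeta)$ samples.
- **Quantile Le Cam [1, Thms. 2 and 4(a)].** Suppose the losses under two models sum to at least $2r$ for every output. Suppose also that the total variation distance between the output laws, maximized over admissible procedures, is less than $1-2\delta$. Then the minimax quantile is at least $r$.

### Proof of Lemma 1

(a) Expand $I(S;Y)$ by the chain rule in $Y$, and keep only the terms $I(R_t;\widetilde Y_t\mid H_{t-1},A_t)$. This gives the first inequality, as in the proof of [1, Thm. 10].

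Write $Z=Z_{1:T}$ and $A=A_{1:T}$. Given $H_{t-1}$, the action $A_t$ is independent of $Z$. Given $(H_{t-1},A_t)$, the message depends on $Z$ only through $Z_t$. Hence $I(Z;Y)=F_\mu$. Since $A$ is a function of $Y$, and $S$ is a translate of $Z$ given $A$,
$$
I(S;Y)=I(S;A)+I(Z;Y\mid A)\le\mathsf H(A)+I(Z;Y).
$$

(b) Changing $\mu$ to $\mu+d$ multiplies the law of $(S,Y)$ by $\exp\sum_t(d_{A_t}Z_t-d_{A_t}^2/2)$. By dominated convergence, $\mathbb E_\mu f(Y)$ is smooth in $\mu$, and
$$
\partial_i\,\mathbb E_\mu f(Y)=\mathbb E_\mu\Bigl[f(Y)\sum_t\mathbf 1\{A_t=i\}Z_t\Bigr].
$$
Later rounds depend on $Z_t$ only through $H_t$, so $\mathbb E[Z_t\mid Y]=\mathbb E[Z_t\mid H_t]=:m_t$. We may thus take $\Xi_i=\sum_t\mathbf 1\{A_t=i\}m_t$.

Since $\mathbb E[m_t\mid H_{t-1},A_t]=0$, we have $\mathbb E\|\Xi\|_2^2=\sum_t\mathbb Em_t^2$. Talagrand's inequality for the posterior of $Z_t$ gives $\mathbb Em_t^2\le2I(Z_t;H_t)$. Finally, $I(Z_t;H_t)=I(R_t;\widetilde Y_t\mid H_{t-1},A_t)$, because $Z_t$ is independent of $(H_{t-1},A_t)$. ∎

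### Proof of Theorem 1

Define
$$
\Psi(x)=\frac{2\phi(x)}{x^2}=\int_0^12(1-u)e^{xu}\,du .
$$
This function is increasing and log-convex on $\mathbb R$, with $\Psi(0)=1$ and $(\log\Psi)'(0)=1/3$. Hence
$$
e^y\,\Psi(x)\le\Psi(x+3y)\qquad(x,y\ge0).
\tag{4}
$$

Let $g(z)=e^{hz-h^2/2}$ and $\psi(y)=y-1-\log y$. Let $\nu$ be the posterior of the input under $P_0$, and put
$$\Lambda=\int g\,d\nu,\qquad D=\mathrm{KL}(\nu\|\mathcal N(0,1)),\qquad \tau=\int_{(a,\infty)}g\,d\nu .$$
Then $\Lambda=dP_h/dP_0$. Under $P_0$, the means of $\psi(\Lambda)$, $D$ and $\tau$ are $\mathrm{KL}(P_0\|P_h)$, $I$ and $\bar\Phi(a-h)$, respectively. It therefore suffices to prove, for each $\nu$ with $D<\infty$,
$$
\psi(\Lambda)\le(1+e^{-a})^2h^2\,\Psi(h\bar a)\,D+\tau .
\tag{5}
$$
Couple $X\sim\nu$ and $Z\sim\mathcal N(0,1)$ so that $\mathbb E(X-Z)^2\le2D$. Note that $g(Z)$ is a probability density on the coupling space.

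*Case $\Lambda\le1$.* We have $\Lambda=\mathbb E[g(Z)e^{h(X-Z)}]$. By the Jensen and Cauchy–Schwarz inequalities,
$$
\log\Lambda\ge h\,\mathbb E[g(Z)(X-Z)]\ge-he^{h^2/2}\sqrt{2D}.
$$
Hence $\psi(\Lambda)\le\frac12\log^2\Lambda\le h^2e^{h^2}D$. By (4), $e^{h^2}\le e^h\le\Psi(3h)\le\Psi(h\bar a)$, which gives (5).

*Case $\Lambda>1$.* Let $z=3\sqrt a$, $G=\{|Z|\le z\}$ and $\xi=X\wedge a-Z\wedge a$. Then $|\xi|\le|X-Z|$, and:

- On $G$, we have $\xi\le a+z$ and $g(X\wedge a)\le g(Z)e^{h\xi}$.
- On $G^c$, we use $g(X\wedge a)\le g(Z)+he^a|\xi|$, since $g$ is increasing and $he^a$-Lipschitz on $(-\infty,a]$.

Thus $\Lambda\le\Lambda_1+r+\tau$, where
$$
\Lambda_1=\mathbb E\bigl[g(Z)e^{h\xi\mathbf 1_G}\bigr],\qquad r=he^a\,\mathbb E\bigl[|\xi|\mathbf 1_{G^c}\bigr].
$$
Since $\mathbb P(G^c)\le e^{-9a/2}$, Cauchy–Schwarz gives $r\le he^{-a}\sqrt{2D}$. By convexity of $\psi$ and (4),
$$
\psi(\Lambda_1)\le\mathbb E\bigl[g(Z)\mathbf 1_G\,\phi(h\xi)\bigr]\le e^{hz}\,\frac{h^2}2\,\Psi(h(a+z))\,\mathbb E\xi^2\le h^2\,\Psi(h\bar a)\,D .
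$$

The function $\psi(y\vee1)$ is nondecreasing and 1-Lipschitz. Its square root is $2^{-1/2}$-Lipschitz, because $(1-1/y)^2\le2\psi(y)$ for $y\ge1$. Therefore
$$
\psi(\Lambda)\le\bigl(\sqrt{\psi(\Lambda_1)}+r/\sqrt2\bigr)^2+\tau .
$$
Since $\Psi(h\bar a)\ge1$, this implies (5). ∎

### Proof of Theorem 2

(a) Let $P_0$ and $P_j$ be the transcript laws under the mean vectors $0$ and $he_j$. By the chain rule, $\mathrm{KL}(P_0\|P_j)$ is the $P_0$-expectation of the sum of the one-round divergences over rounds with $A_t=j$. Sum over $j$ and apply Theorem 1 to each conditional channel. Using $F_0\le\varepsilon$ and $T\bar\Phi(\sqrt{2\ell})\le(4\pi\ell)^{-1/2}$, we obtain
$$
\sum_{j=1}^K\mathrm{KL}(P_0\|P_j)\le\mathcal K(h).
\tag{6}
$$

Suppose the worst-case quantile is below $\frac k{k+1}hT$. Let $E_j$ be the event that arm $j$ is pulled more than $T/(k+1)$ times. Then $P_j(E_j)\ge1-\delta$. At most $k$ of these events can occur together, so $\sum_jP_0(E_j)\le k$. Data processing, with the convexity and monotonicity of $\mathrm{kl}$, bounds the left side of (6) below by $K\,\mathrm{kl}(k/K\,\|\,1-\delta)$. This contradicts the hypothesis.

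(b) After a reflection, we may assume $P_0(\hat\theta\le0)\ge1/2$. A worst-case quantile below $h^2$ implies $P_h(\hat\theta\le0)\le\delta$. Then $\mathrm{KL}(P_0\|P_h)\ge\mathrm{kl}(1/2\,\|\,\delta)$, which contradicts (6) with $K=1$. ∎

### Proof of Theorem 3

(a) Apply Lemma 1(b) to $f=\mathbf 1_E-1/2$ and integrate along a segment. This gives
$$
\mathrm{TV}(P_\mu,P_{\mu'})\le\|\mu-\mu'\|_2\sqrt{\varepsilon/2}.
$$
For estimation, take $\theta=\pm1/(3\sqrt\varepsilon)$. For the bandit, take $he_1$ and $he_2$ with $h=\min\{1,1/(3\sqrt\varepsilon)\}$; the two losses then sum to at least $hT$. In both cases the distance is at most $\sqrt2/3<1/2$, and the quantile Le Cam bound applies.

(b) Suppose a procedure has worst-case quantile at most $(1-\eta)hT$, where $0<h\le1$. We show that $h\ge h_\eta$. We may assume $\eta K>1$.

Let $b=\log(\eta K)/h$. Draw $\mu_i=\min\{E_i,h\}$, where the $E_i$ are independent exponential variables of rate $b$. For any $C^1$ function $f$ with $f(0)=0$,
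$$
b\,\mathbb Ef(\mu_i)=b\int_0^hf'(x)e^{-bx}\,dx=\mathbb E\bigl[f'(\mu_i)\mathbf 1\{\mu_i<h\}\bigr].
\tag{7}
$$

Let $w_i$ be the fraction of rounds spent on arm $i$, and put
$$
G=\sum_iw_i\mu_i,\qquad\kappa=\eta^2h,\qquad V_i=\frac{w_i\mu_i}{G+\kappa},\qquad W=\sum_iV_i=\frac G{G+\kappa}.
$$
The function $\mu\mapsto\mathbb E_\mu V_i$ is smooth, because $w$ takes finitely many values. It vanishes at $\mu_i=0$. For fixed $w$, we have $\partial V_i/\partial\mu_i\le w_i/\kappa$. Lemma 1(b) therefore gives
$$
\partial_i\,\mathbb E_\mu V_i\le\mathbb E_\mu\bigl[w_i/\kappa+V_i|\Xi_i|\bigr].
$$
Apply (7) in each coordinate and sum. Since $\|V\|_2^2\le W^2\le W$, Cauchy–Schwarz yields
$$
b\,\mathbb EW\le\frac1\kappa+\sqrt{2\varepsilon\,\mathbb EW},
\tag{8}
$$
where the expectation now includes the prior.

The event $\mu^\star=h$ has prior probability at least $1-e^{-1/\eta}\ge1/(1+\eta)$. Given such a $\mu$, we have $G\ge\eta h$ with probability at least $1-\delta$, and then $W\ge1/(1+\eta)$. Hence $\mathbb EW\ge\omega:=(1-\delta)/(1+\eta)^2$.

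Divide (8) by $\sqrt{\mathbb EW}$. Since $b\sqrt x-1/(\kappa\sqrt x)$ increases in $x$,
$$
\sqrt{2\varepsilon}\ge b\sqrt\omega-\frac1{\kappa\sqrt\omega}=\frac{\sqrt\omega}h\Bigl(\log(\eta K)-\frac1{\eta^2\omega}\Bigr).
$$
As $1/\omega\le4/(1-\delta)$, this gives $h\ge h_\eta$. ∎

### Proof of Lemma 2

A threshold query with conditional alarm probability $p$ costs the binary entropy of $p$, which is at most $p\log(e/p)$. The expected sum of the conditional alarm probabilities equals the expected number of alarms.

(a) The channel $\mathbf 1\{R>0\}$ turns arm $i$ into a Bernoulli arm with mean $1-\bar\Phi(\mu_i)$. This function has slope at least $1/5$ on $[0,1]$. Median elimination therefore finds $\hat\imath$ within $\gamma/3$ of the best mean in $\mathcal A$, with probability at least $1-\zeta/2$. This step is omitted if $|\mathcal A|=1$.

Next, average releases $R+\mathcal N(0,1)$ to estimate $\mu_{\hat\imath}$ within $\gamma/3$, with probability at least $1-\zeta/2$. Let $v$ be this estimate plus $2\gamma/3$. Each query costs at most $\log2$.

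(b) Let $p_i=\bar\Phi(1+a-\mu_i)\ge\bar\Phi(1+a)$. The alarming arms are i.i.d. with law proportional to $p_i$. By (1), an arm with gap above $\gamma$ has $p_i\le e^{-a\gamma}\max_jp_j$. This gives the probability bound. The bounds on the number of queries and on the cost follow from the lower bound on $p_i$.

(c) Let $p=\bar\Phi(s+a-x)$, $y=ag$, and $W_u=(q_1-q_0)u-yN$.

If $x\ge s$, then $p\ge q_1$, and
$$
\mathbb Ee^{W_{u+1}-W_u}=e^{q_1(1-e^{-y})}\bigl(1-p(1-e^{-y})\bigr)\le1 .
$$
So $e^{W_u}$ is a nonnegative supermartingale, and the maximal inequality proves item 1.

Up to and including the clearing time, $W_u\le\lambda+q_1$. If $x\le s-g$, then $p\le q_0$ by (1), so the drift of $W$ is at least $q_0\phi(y)$. Optional stopping gives $\mathbb Eu\le\beta/q_0$. Hence $\mathbb EN=p\,\mathbb Eu\le\beta$, which is item 2.

For any $x$, the bound on $W_u$ reads $q_0(e^y-1)u\le\lambda+q_1+yN$. This implies $q_0u\le\beta+N$. Finally, $p\log(e/p)\le p\log(1/q_0)+q_0$. Summing over the queries proves item 3. ∎

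### Proof of Theorem 4

Put $y=\gamma\sqrt\ell$ and $b=\log(100K)$. If $y<2$, run Select on all arms with parameters $(\gamma,\delta)$. This meets all the requirements, so assume $y\ge2$.

The procedure repeats independent trials until one is accepted, making at most $\lceil\log_2(2/\delta)\rceil$ trials. Each trial consists of a proposal followed by audits.

*Proposal.* Let $a_0=\min\{y,b\}/\gamma$ and $m=\lceil4(1+Ke^{-a_0\gamma})\rceil$. Run Search with these parameters, for at most $\lceil20m/\bar\Phi(1+a_0)\rceil$ queries. When $K=1$, omit Search. Then run Select with parameters $(\gamma,1/20)$ on the alarming arms together with arm 1.

The resulting proposal $(\hat\imath,v)$ has $\mathrm{err}\le\gamma$ with probability at least $1-e^{-4}-1/10>0.88$. Since $a_0\ge1/\gamma\ge1$, the cost is at most
$$
Cma_0^2\le C\gamma^{-2}\bigl(b^2+Ke^{-y/2}\bigr).
$$

*One audit.* By shifting and reflecting rewards, we obtain $K+1$ unit-variance sources with means
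$$\mu_1-v,\ \dots,\ \mu_K-v,\ v-\mu_{\hat\imath}.$$
The largest of these means is $\mathrm{err}$. An audit with parameters $(s,g,a,\lambda)$, where $g\le1\le a$, runs Test on these sources in turn.

Let $\bar\beta=(K+1)\beta$. The audit fails as soon as the total number of alarms reaches $1+\lfloor10\bar\beta\rfloor$. It passes if all sources are cleared first. Conditionally on the past, Lemma 2(c) and Markov's inequality give the following.

- If $\mathrm{err}\ge s$, the audit passes with probability at most $e^{-\lambda}$.
- If $\mathrm{err}\le s-g$, it fails with probability at most $\min\{\bar\beta,1/10\}$.
- Its cost is at most $Ca^2(\bar\beta+\mathbf 1\{\mathrm{err}>s-g\})$.
- It makes at most $(1+11\bar\beta)e^a/\bar\Phi(a)$ queries.

*The sequence of audits.* Let $J$ be the largest positive integer with $4^Jb\le y$, or $J=0$ if there is none. Audit $j$, for $1\le j\le J$, has parameters
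$$
s_j=(2-2^{-j})\gamma,\qquad g_j=2^{-j}\gamma,\qquad a_j=4^jb/\gamma,\qquad\lambda_j=4j .
$$
Audit $J+1$ has parameters $(3\gamma,\gamma,\sqrt\ell,\log(4/\delta))$. A trial ends at its first failed audit, and it is accepted if all audits pass.

Set $s_0=\gamma$. For all $j\le J+1$, we have $s_j-g_j\ge s_{j-1}$ and $a_j\le\min\{4^jb/\gamma,\sqrt\ell\}$. Since $\phi(x)\ge e^x/2$ for $x\ge2$,
$$
\bar\beta_j\le4K(4j+1)(100K)^{-2^j}\le e^{-4j}\quad(j\le J),\qquad\bar\beta_{J+1}\le CBe^{-y}.
$$

*Correctness.* A proposal with $\mathrm{err}\le\gamma$ passes all audits with probability at least $0.9-\sum_{j\ge1}e^{-4j}>0.88$. Each trial is thus accepted with probability above $1/2$. The expected number of trials is at most two, and all trials are rejected with probability at most $\delta/2$.

Each trial accepts a proposal with $\mathrm{err}\ge3\gamma$ with probability at most $\delta/4$. The total error probability is therefore at most $\delta/2+2\cdot\delta/4=\delta$.

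*Cost.* The probability of reaching audit $j$ with $\mathrm{err}>s_j-g_j$ is at most $e^{-4(j-1)}$. This is trivial for $j=1$. For $j\ge2$, audit $j-1$ must have passed although $\mathrm{err}>s_{j-1}$. The audits of one trial therefore cost at most
$$
C\sum_{j=1}^{J+1}\frac{16^jb^2}{\gamma^2}\,e^{-4(j-1)}+C\ell Be^{-y}\le\frac C{\gamma^2}\bigl(b^2+Be^{-y/2}\bigr).
$$
Here we used $16<e^4$ and $\ell=y^2/\gamma^2$. Adding the proposal cost and multiplying by the expected number of trials proves the cost bound.

*Queries.* All the parameters $a_j$ are at most $\sqrt\ell$, and $\gamma^{-2}\le\sqrt T$. By (1), a trial makes at most $BT^{1/2+o(1)}$ queries, uniformly in the other parameters. Hence $K$ times the total number of queries is at most $B^2T^{1/2+o(1)}$. This is at most $T^{3/4}$ for $T\ge T_0$. ∎

### Proof of Theorems 5 and 6

Write $x^*=\phi^{-1}(B\ell/\varepsilon)$. If $T$ is below a universal constant, then $\varepsilon\le\sqrt T$ is bounded and $\rho\asymp1$. The two order statements then follow from Theorem 3(a). Assume from now on that $T$ is large.

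*Lower bounds.* Theorem 3(a) gives the term $\min\{1,\rho_1\}$ for bounded $K$. Theorem 3(b) with $\eta=1/2$ gives it for large $K$.

For $\delta\le1/4$,
$$
\mathrm{kl}(1/2\,\|\,\delta)=\frac12\log\frac1{4\delta(1-\delta)}\ge\frac1{10}\log\frac1\delta .
$$
For $K\ge2$, we also have $\mathrm{kl}(1/K\,\|\,1-\delta)\ge\mathrm{kl}(1/2\,\|\,\delta)$. So Theorem 2 applies, with $k=1$, whenever $\mathcal K(h)<B/10$.

Take $h=c\min\{1,\rho_2\}$. We have $\sqrt{2\ell}\le\bar a\le C\sqrt{2\ell}$, and $\phi(tx)\le t\phi(x)$ for $0\le t\le1$. For small $c$ and large $T$, it follows that
$$
\mathcal K(h)\le4cCB+(4\pi\ell)^{-1/2}<B/10 .
$$

*Upper bounds.* Let $\gamma=C_1\rho$, where $C_1\ge3$ is a large constant. If $\gamma>1$, the claims are trivial. Otherwise $\gamma\ge\varepsilon^{-1/2}\ge T^{-1/4}$, and
$$
\log K\le\frac{\log^2(2K)}{\gamma^2}\le\frac{3\varepsilon}{C_1^2}.
$$
Moreover, $y=\gamma\sqrt\ell\ge C_1x^*/\sqrt2$, and $B\ell=\varepsilon\phi(x^*)\le\varepsilon(x^*)^2e^{x^*}/2$. Hence
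$$
\frac{Be^{-y/2}}{\gamma^2}=\frac{B\ell\,e^{-y/2}}{y^2}\le\frac{\varepsilon}{C_1^2}.
$$
By Theorem 4 and (3), the leakage is at most $\varepsilon$ when $C_1$ is large enough. With probability at least $1-\delta$, the regret is at most $T^{3/4}+6\gamma T\le7\gamma T$. In the estimation problem, $\hat\theta=v$ has squared error at most $9\gamma^2$ with the same probability.

*Non-interactive estimation.* Given $U$, the messages are independent. The density of message $t$ relative to its law at $\theta=0$ is $\mathbb E_0[e^{\theta R_t-\theta^2/2}\mid\widetilde Y_t,U]$, which is positive and smooth in $\theta$. Its Fisher information is $J_t(\theta)=\mathbb E_\theta[m_t^2\mid U]\le1$. By Lemma 1, $\mathbb E\sum_tJ_t(\theta)\le2\varepsilon$.

For $h\le1$, let $\alpha_t$ be the conditional Hellinger affinity of message $t$ between $\theta=\pm h$. Integrating the derivative of the square-root density and applying Cauchy–Schwarz gives
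$$
1-\alpha_t\le\frac h4\int_{-h}^hJ_t(\theta)\,d\theta\le\frac12 .
$$
Thus $-\log\alpha_t\le2(1-\alpha_t)$. By Jensen's inequality, the affinity of the transcripts satisfies $\mathbb E\prod_t\alpha_t\ge e^{-2h^2\varepsilon}$.

The total variation distance is therefore at most $(1-e^{-4h^2\varepsilon})^{1/2}$. This is less than $1-2\delta$ whenever $4h^2\varepsilon<\log\frac1{4\delta(1-\delta)}$. The quantile Le Cam bound completes the proof. ∎

### Proof of Theorem 7

Fix $0<\eta<\min\{\delta,1/2\}$, and again write $x^*=\phi^{-1}(B\ell/\varepsilon)$. Limits are taken with $\eta$ and $\delta$ fixed.

*Lower bound.* Theorem 3(b) gives
$$\mathfrak M(\delta;\varepsilon)\ge(1-2\eta-o(1))\,T\min\{1,\rho_1\}.$$

Next, let $h=(1-\eta)\min\{1,\rho_2\}$. Eventually $h\bar a\le(1-\eta/2)x^*$, so $\mathcal K(h)\le(1-\eta/2+o(1))B$. For $k=\lceil1/\eta\rceil$, we have $K\,\mathrm{kl}(k/K\,\|\,1-\delta)\sim B$. Theorem 2(a) then gives
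$$\mathfrak M(\delta;\varepsilon)\ge(1-2\eta)\,T\min\{1,\rho_2\}.$$

*Upper bound.* It suffices to argue along subsequences. Since $L\le T$, we may assume $\rho<1$. Then $\rho_1<1$, which implies $\log K=o(\varepsilon)$. Also, $\rho\ge\rho_1\ge T^{-o(1)}$.

Allow $\lfloor T^{1-\eta}\rfloor$ queries. The sweeps then contribute $o(\rho T)$ to the regret. By (3), it is enough to construct a query procedure with three properties:

- Its cost is at most $(1-\eta+o(1))\varepsilon$.
- It returns an arm with gap at most $(1+O(\eta))\rho$, with probability exceeding $1-\delta$ by a fixed margin.
- Its expected number of queries is at most $T^{(1-\eta)^2+o(1)}$.

The third property ensures that truncation to the allowed number of queries changes the success probability by $o(1)$. In each case below, this property follows from Lemma 2 and (1), because $a\le(1-\eta+o(1))\sqrt{2\ell}$ and all other factors are $T^{o(1)}$. After passing to a subsequence, one of three cases holds.

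*Case 1: $\varepsilon/\ell$ is bounded.* Since $\phi(x)\le e^x$, we have $\rho_2\ge(1-o(1))\log K/\sqrt{2\ell}$. Put
$$
a=(1-\eta)\frac{\log K}{\rho},\qquad\gamma=\frac{1+\eta}{1-\eta}\,\rho .
$$
Then $a\to\infty$, and $\rho\ge\rho_1$ gives $a^2/2\le(1-\eta)^2\varepsilon/(1-\delta)$.

With probability $(1-\delta)/(1-\eta)$, decided by the seed, run Search until the first alarm and return the alarming arm. Otherwise return arm 1 without querying. The cost is at most $(1-\eta+o(1))\varepsilon$. Since $Ke^{-a\gamma}=K^{-\eta}$, the gap is at most $\gamma$ with probability at least $(1-\delta)/(1-\eta)-o(1)$.

*Case 2: $\varepsilon/\ell\to\infty$ and $x^*\to\infty$.* Put
$$
a=(1-\eta)\sqrt{2\ell},\qquad\gamma=\frac{(1+\eta)x^*}{a},\qquad m=\bigl\lceil(1+Ke^{-a\gamma})\log(3/\delta)\bigr\rceil .
$$
We have $Ke^{-(1+\eta)x^*}=o(K/\phi(x^*))=o(\varepsilon/\ell)$, so $m=o(\varepsilon/\ell)$.

Run Search for $m$ alarms. Then run Select on the alarming arms with parameters $(\eta\rho,\delta/3)$. The gap is at most $\gamma+\eta\rho$ with probability at least $1-2\delta/3$. Since $\rho^{-2}\le\rho_2^{-2}=o(\ell)$, the total cost is $O(m\ell)=o(\varepsilon)$.

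*Case 3: $x^*$ is bounded.* Put
$$
a=(1-\eta)\sqrt{2\ell},\qquad\gamma=\frac{x^*}a=\frac{\rho_2}{1-\eta},\qquad\lambda=\frac{\log(1/\delta)}{1-\eta}.
$$
Since $\phi(x^*)=O((x^*)^2)$, we have $K/\gamma^2=O(\varepsilon)$. For the parameters $(g,a,\lambda)=(\gamma,a,\lambda)$, the constant $\beta$ of Lemma 2(c) is bounded away from zero and satisfies
$$
K\beta\sim\frac{\varepsilon}{(1-\eta)\ell}.
$$
The procedure has three steps.

1. Draw $\lceil\sqrt K\rceil$ arms uniformly with replacement. Run Select on them with parameters $(\eta\gamma,1/K)$, obtaining $(i_0,v)$.
2. Run Test on every arm at level $s=v+\gamma$. Stop each test upon clearing or after $\lceil K^{1/4}\beta\rceil$ alarms.
3. Run Select with parameters $(\eta\gamma,1/K)$ on $i_0$ and the uncleared arms, and return its arm.

The expected number of arms strictly better than all $n$ sampled arms is at most $\sum_{j=1}^K(1-j/K)^n\le K/(n+1)$. Hence the expected number of arms with mean above $v$ is $O(\sqrt K)$.

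Every other arm raises at most $\beta$ alarms in expectation, and remains uncleared with probability at most $K^{-1/4}$. Step 2 therefore raises at most $(1+o(1))K\beta$ alarms in expectation and leaves $O(K^{3/4})$ arms in expectation. Since $\log(e/q_0)\sim(1-\eta)^2\ell$, its cost is at most $(1-\eta+o(1))\varepsilon$. Steps 1 and 3 together cost $O(K^{3/4}\gamma^{-2}\log K)=o(\varepsilon)$.

If $\mu^\star\ge v+\gamma$, the best arm is cleared with probability at most $e^{-\lambda}$. Otherwise $i_0$ has gap at most $(1+\eta)\gamma$, provided Step 1 succeeded. The returned arm thus has gap at most $(1+2\eta)\gamma$, except with probability at most $\delta^{1/(1-\eta)}+2/K$. This is eventually below $\delta$ by a fixed margin.

In all three cases, $\mathfrak M(\delta;\varepsilon)\le(1+O(\eta)+o(1))\,T\rho$. Letting $\eta\downarrow0$ in both bounds proves the theorem. ∎
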